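# ON THE UNAVOIDABLE OSCILLATION OF CONSISTENT DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $T_n$ estimate a density $f$ on $R^d$ from the first $n$ terms of an i.i.d. sequence, and measure its oscillation at $x$ by the $\phi$-variation $\sup\sum_j\phi(|T_{n_j}(x)-T_{n_{j-1}}(x)|)$. We determine the gauges $\phi$ for which a consistent estimate can keep this quantity finite almost everywhere, with probability one, for *all* densities. The gauge $t^2/\log\log(1/t)$ can be achieved; the gauge $t^2$ cannot, by any estimate. For bounded radially nonincreasing kernels and $h_n\downarrow0$, Deheuvels' recursive estimate achieves every possible gauge when $\sum h_n^d=\infty$. The Wolverton-Wagner-Yamato estimate with $nh_n^d\to\infty$ does so if and only if $\sum n^{-2}h_n^{-d}<\infty$.

In $L_1$, no gauge can be achieved for all densities. For compactly supported densities and $p\ge2$, the sharp integrability condition for finite $p$-variation is $\int f(\log^+f)^{1/p}<\infty$.

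## 1. *Introduction.*

Consider independent random vectors $X_1,X_2,\ldots$ with density $f$ on $R^d$, a bounded density $K$, and positive numbers $h_n\to0$. Put $Y_i(x)=h_i^{-d}K((x-X_i)/h_i)$. The recursive estimates of Wolverton, Wagner and Yamato [21], [22] and of Deheuvels [3] are

$$f_n=n^{-1}\sum_{i=1}^nY_i,\qquad \bar f_n=\Big(\sum_{i=1}^nh_i^d\Big)^{-1}\sum_{i=1}^nh_i^dY_i. \tag{1}$$

Devroye [5] proved, for compactly supported $K$ among other cases, that $f_n(x)\to f(x)$ in probability at Lebesgue points when

$$nh_n^d\to\infty. \tag{2}$$

The convergence holds with probability one (w.p.1) under either of the conditions

$$nh_n^d/\log\log n\to\infty, \tag{3}$$

$$\sum n^{-2}h_n^{-d}<\infty, \tag{4}$$

while for $\bar f_n$ it is enough that

$$\sum h_n^d=\infty. \tag{5}$$

Convergence in $L_1$ follows by a theorem of Glick [9]. For later developments see Devroye and Györfi [7].

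One reason given in [5] for preferring $\bar f_n$ is that its revisions $\bar f_n-\bar f_{n-1}$ are small. We ask how far these convergence theorems can be strengthened by bounding the total amount of revision, and whether some other estimate could do better.

A *gauge* is a continuous nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For a sequence in a normed space, let

$$V_\phi(a_n)=\sup_{m,\ n_0<\cdots<n_m}\ \sum_{j=1}^m\phi(\|a_{n_j}-a_{n_{j-1}}\|).$$

We use the same notation for other ordered index sets, and write $V_p$ when $\phi(t)=t^p$. A sequence with finite $V_\phi$ is Cauchy, and it makes at most $V_\phi/\phi(\varepsilon)$ successive moves of size $\varepsilon$. Call $\phi$ *admissible* if

$$\sum_{k=0}^\infty\exp\{-C4^{-k}/\phi(2^{-k})\}<\infty\quad\text{for some }C>0. \tag{6}$$

The gauge

$$\psi(t)=t^2/\log\log(e^e+1/t)$$

is admissible. No gauge with $\phi(t)/\psi(t)\to\infty$ as $t\to0$ is admissible.

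In Section 2 we show that an estimate which is consistent for all densities can have finite $\phi$-variation almost everywhere for all densities if and only if $\phi$ is admissible. For radially nonincreasing kernels and monotone bandwidths, $\bar f_n$ reaches this limit under (5). Given (2), $f_n$ reaches it exactly under (4). Section 3 treats variation in $L_1$, where the answer is different.

It is known that no rate of convergence holds for all densities (Devroye [6], Birgé [1]). This does not settle our question, because slow convergence can be monotone. The iterated logarithm laws of Wegman and Davies [20] and the counts of $\varepsilon$-errors of Hjort and Fenstad [11] describe the paths of particular estimates under regularity assumptions.

The closest results come from probability and harmonic analysis. Taylor [19] found that $\psi$ is the exact gauge for Brownian motion. Finite $p$-variation for $p>2$ is due to Lépingle [15] for martingales, and to Bourgain [2] and Jones, Rosenblatt and Wierdl [12], among others, for averaging operators. For the failure at $p=2$ see Qian [17] and Jones and Wang [13]. Those counterexamples concern specified processes or operators. A statistician may use nonlinear rules and may postpone a revision for as long as the data suggest, and our lower bounds cover all such rules.

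## 2. *Main Results.*

An *estimate* is a sequence of real Borel functions $T_n(x)=T_n(x;X_1,\ldots,X_n)$. Let $Q=[0,1]^d$. Let $\mathcal C$ be the set of densities that vanish off $Q$ and are continuous on $Q$; it is complete in the uniform metric. Let $\mathcal S$ be the dense subset of those that are strictly positive and infinitely differentiable on $Q$.

Throughout, $U$ is uniform on $Q$ and independent of the data, and $P_g$ denotes probability when the data have density $g$. The letters $c,C$ denote positive constants that may change from line to line.

THEOREM 1. *Suppose that $T_n(U)-g(U)\to0$ in $P_g$-probability for every $g\in\mathcal S$, and let $\phi$ be a gauge that is not admissible. Then for every $f$ in a dense $G_\delta$ subset of $\mathcal C$, w.p.1,*

$$V_\phi(T_n(x))=\infty\quad\text{for almost all }x\in Q.$$

The hypothesis holds if $T_n$ is weakly consistent on $\mathcal S$, either almost everywhere or in $L_1$.

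*Proof of Theorem 1.* We force the estimate to follow a martingale of our choice. A *trigonometric martingale* is a sequence $F_0=0,F_1,\ldots,F_m$ in which $F_j(\theta_1,\ldots,\theta_j)$ is a real trigonometric polynomial of period one and $\int_0^1F_j\,d\theta_j=F_{j-1}$. Unless otherwise stated, $\theta$ is uniform on $[0,1]^m$.

Any martingale $M_0=0,M_1,\ldots,M_m$ with $|M_j|\le\varepsilon$ is a limit in distribution of trigonometric martingales with $|F_j|\le\varepsilon$. To see this, use conditional quantile functions to realize $M_j$ as a function of $\theta_1,\ldots,\theta_j$, and convolve with a Fejér kernel in each variable. The convolution preserves the bound and the martingale identity, and it converges in $L_1$.

For integers $s\ge2$ let

$$G_s=\big\{f\in\mathcal C:\ P_f\{V_\phi(T_n(U):n\le N)>s\}>1-1/s\ \text{ for some }N\big\}.$$

For an event $H$ determined by $U,X_1,\ldots,X_N$ we have

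$$|P_f(H)-P_g(H)|\le N\|f-g\|_1, \tag{7}$$

so $G_s$ is open. By Fubini's theorem, every $f\in\bigcap_sG_s$ has the asserted property. By Baire's theorem it remains to prove that $G_s$ is dense.

Fix $g\in\mathcal S$ and $0<\varepsilon<\min_Qg$. By Lemma 2 (see Appendix), Brownian motion stopped on leaving $(-\varepsilon,\varepsilon)$ has infinite $\phi$-variation on $[0,1]$ w.p.1. Sample it on a fine dyadic grid. By continuity we obtain a martingale $(M_0,\ldots,M_m)$, bounded by $\varepsilon$, that lies with probability greater than $1-1/s$ in the open set

$$O=\{z\in R^{m+1}:V_\phi(z_j)>s\}.$$

The same is then true of a trigonometric martingale $F=(F_0,\ldots,F_m)$ bounded by $\varepsilon$. Choose $\eta>0$ so that, with distance measured in the maximum norm,

$$P\{\operatorname{dist}(F(\theta),O^c)>\eta\}>1-1/s+\eta. \tag{8}$$

Write $x^{(1)}$ for the first coordinate of $x$. Lemma 4 gives sample sizes $n_0<\cdots<n_m$ and densities

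$$g_j(x)=g(x)+F_j(t_1x^{(1)},\ldots,t_jx^{(1)}),\qquad x\in Q,$$

such that, with $P_{g_m}$-probability greater than $1-\eta$,

$$|T_{n_j}(U)-g_j(U)|<\eta,\qquad 0\le j\le m.$$

If the parameter $L$ of that lemma is large, (8) remains true with $\theta_j=t_jU^{(1)}$. Hence the vector $(T_{n_j}(U)-g(U))_{j\le m}$ lies in $O$ with $P_{g_m}$-probability greater than $1-1/s$. Subtracting $g(U)$ does not affect the variation. Thus $g_m\in G_s$, and $\sup|g_m-g|\le\varepsilon$. ∎

*Remark 1.* (Postponing revisions). With $\phi(t)=t$, Theorem 1 says that the series $\sum(T_n(x)-T_{n-1}(x))$ cannot be made absolutely convergent. There is no such obstacle when one estimates the mean of a bounded random variable: the sample mean, revised only at the times $2^k$, has finite expected total variation. For densities, no schedule of revisions achieves even finite $V_2$ throughout $\mathcal C$ while retaining consistency.

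The remaining results about the estimates (1) use the following assumption.

*Condition R.* The bounded density $K(x)$ is a nonincreasing function of $\|x\|$, and $h_n$ is nonincreasing with limit $0$.

THEOREM 2. *Assume Condition R. Let $f$ be any density and $\phi$ any admissible gauge. If (5) holds, then for almost all $x$,*

$$\bar f_n(x)\to f(x)\quad\text{and}\quad V_\phi(\bar f_n(x))<\infty\qquad\text{w.p.1.}$$

*If (4) holds, the same is true of $f_n$.*

*Proof of Theorem 2.* Both estimates have the form $\hat f_n=W_n^{-1}\sum_{i\le n}w_iY_i$, where $w_i=1$ or $w_i=h_i^d$, and $W_n=\sum_{i\le n}w_i\to\infty$. With $c_i=w_i/W_i$,

$$c_i\le1/i,\qquad \sum c_i^2h_i^{-d}<\infty. \tag{9}$$

For $f_n$ the series is (4). For $\bar f_n$ it is the series $\sum w_i/W_i^2$ of [5], which converges because $w_i/W_i^2\le1/W_{i-1}-1/W_i$ for $i\ge2$. Put $M_n=\sum_{i\le n}c_i(Y_i-EY_i)$. Summation by parts gives

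$$\hat f_n-E\hat f_n=M_n-W_n^{-1}\sum_{i\le n}w_iM_{i-1}. \tag{10}$$

Let $A_rf(x)$ be the average of $f$ over the ball of radius $r$ about $x$. The level sets of $K$ are balls, so there is a probability measure $\pi$ on $(0,\infty)$ with

$$EY_i(x)=\int A_{sh_i}f(x)\,\pi(ds). \tag{11}$$

Let $\Phi$ be the convex gauge of Lemma 1. It suffices to prove convergence, and to show that $\hat f_n(x)-E\hat f_n(x)$ and $E\hat f_n(x)$ both have finite $V_\Phi$.

At a Lebesgue point $x$, $A_rf(x)$ is bounded in $r$ and tends to $f(x)$ as $r\to0$. Hence $EY_i(x)\to f(x)$ and $EY_i^2(x)\le Ch_i^{-d}$. By (9), $M_n(x)$ is a martingale bounded in $L_2$. It converges w.p.1, so (10) gives $\hat f_n(x)\to f(x)$. By Lemmas 2 and 3, both terms on the right of (10) have finite $V_\Phi$ at $x$ w.p.1.

For the mean, Lemma 3, (11), Jensen's inequality and the monotonicity of $h_i$ give

$$V_\Phi(E\hat f_n(x))\le V_\Phi(A_rf(x):r>0). \tag{12}$$

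Let $D_kf(x)$ be the average of $f$ over the dyadic cube of side $2^{-k}$ containing $x$, and let $I_k=[2^{-k},2^{-k+1})$. We use the square function theorem that goes back to [12], in the form of [14, Theorem 1.4(2)] with weight one. It implies that for $f\in L_1(R^d)$ and almost all $x$,

$$\sum_{k\in Z}\Big(\sup_{r\in I_k}|A_rf(x)-D_kf(x)|^2+V_2(A_rf(x):r\in I_k)\Big)<\infty. \tag{13}$$

Define $k(r)$ by $r\in I_{k(r)}$. Along a monotone sequence of radii, each $I_k$ is entered and left at most once. Therefore $V_2(A_rf(x)-D_{k(r)}f(x):r>0)$ is at most four times the sum (13). Since $\Phi(t)\le Ct^2$, only $D_kf(x)$ remains to be considered.

For $k\le0$ we have $0\le D_kf\le2^{kd}$, which is summable. For $k\ge0$, $D_kf$ is a nonnegative martingale on each unit dyadic cube, and $D_{k+1}f\le2^dD_kf$. When stopped on first exceeding a fixed level it is bounded, so it has finite $V_\Phi$ almost everywhere by Lemma 2. Now let the level increase and use $\sup_kD_kf<\infty$ almost everywhere. Thus (12) is finite for almost all $x$. ∎

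COROLLARY. *Let $\phi$ be a gauge. There is an estimate such that, for every density $f$ and almost all $x$, $T_n(x)\to f(x)$ and $V_\phi(T_n(x))<\infty$ w.p.1, if and only if (6) holds.*

We next show that when (4) fails, the conclusion of Theorem 2 for $f_n$ fails at every density.

THEOREM 3. *Assume Condition R and (2), and suppose that $\sum n^{-2}h_n^{-d}=\infty$. Then for every density $f$ and almost all $x$ with $f(x)>0$, $V_\psi(f_n(x))=\infty$ w.p.1.*

*Proof of Theorem 3.* The proof that (12) is finite did not use (4). So we may fix a Lebesgue point $x$ with $f(x)>0$ and $V_\psi(Ef_n(x))<\infty$. Put $\xi_i=Y_i(x)-EY_i(x)$ and $Z_n=n^{-1}\sum_{i\le n}\xi_i$. Since $\psi(t+t')\le C(\psi(t)+\psi(t'))$, it is enough to show that $V_\psi(Z_n)=\infty$. We use a covering argument of the kind applied to partial sums in [17].

Applying (11) also to the kernel $K^2/\int K^2$, we find

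$$h_i^dE\xi_i^2\to f(x)\int K^2>0,\qquad |\xi_i|\le Ch_i^{-d}. \tag{14}$$

Let $a_k=2^kh_{2^k}^d$. Then $a_k\to\infty$, and $\sum1/a_k=\infty$ by the monotonicity of $h_n$. Call $k$ *good* if $a_{k+1}\ge a_k/2$. There are infinitely many good indices. If $k'$ is the first good index not less than $k$, then $1/a_k\le2^{k-k'}/a_{k'}$. Hence

$$\sum_{k\text{ good}}1/a_k=\infty. \tag{15}$$

Take a large good $k$, and put $N=2^k$ and $a=a_k\le N$. Then $h_i^{-d}\le4N/a$ for $i\le2N$, and $h_i^{-d}\ge N/a$ for $i\ge N$. By (14) and Kolmogorov's inequality, with probability at least $1-Ca^{-1/4}$,

$$\max_{N\le u\le2N}|Z_u|\le a^{-3/8}. \tag{16}$$

Let $\ell$ run over the powers of two in $[Na^{-1/2},Na^{-1/4}]$; there are at least $c\log a$ of them. For an integer $s\in[N,3N/2)$ let

$$S(s,\ell)=\sum_{s+\ell<i\le s+2\ell}\xi_i.$$

Its variance is at least $c\ell N/a$. By the Berry-Esseen theorem, its standardized distribution function is within $C(N/(a\ell))^{1/2}\le Ca^{-1/4}$ of the normal one. So there is a constant $b>0$ such that, for large $k$, the event

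$$S(s,\ell)^2\ge b\,(\ell N/a)\log\log a \tag{17}$$

has probability at least $(\log a)^{-1/2}$.

For fixed $s$ these events are independent, so at least one of them occurs with probability at least $1-\exp(-c\sqrt{\log a})$. Let $H_k$ be the event that (16) holds and that at least $N/4$ values of $s$ satisfy (17) for some $\ell$. By Markov's inequality, $P(H_k)\to1$ along the good indices.

On $H_k$, the intervals $[s,s+2\ell]$ for which (17) holds cover a set of length at least $N/4$. By the Vitali covering lemma, some disjoint subfamily has $\sum\ell\ge N/24$. For each member put $u=s+\ell$ and $v=s+2\ell$. Then

$$Z_v-Z_u=S(s,\ell)/v-(\ell/v)Z_u.$$

By (16), the last term is at most $(\ell/(Na))^{1/2}$ in absolute value. Thus for large $k$,

$$|Z_v-Z_u|\ge t_\ell:=\tfrac14\big(b\ell\log\log a/(Na)\big)^{1/2}\ge a^{-3/4},$$

and so $\psi(t_\ell)\ge b\ell/(16Na)$. Summing over the subfamily gives $V_\psi(Z_n:N\le n\le2N)\ge c/a$ on $H_k$.

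It follows that $V_\psi(Z_n)\ge c\sum1_{H_k}/a_k$, the sum being over large good $k$. If this sum were bounded on an event $H$ of positive probability, then $\sum P(H\cap H_k)/a_k$ would be finite. This contradicts (15), because $P(H\cap H_k)\to P(H)$. ∎

*Remark 2.* (The two conditions for strong consistency). It is observed in [5] that (4) is more restrictive than (3) when $nh_n^d$ is nondecreasing, so that for such sequences it adds nothing to the consistency theory. Theorems 2 and 3 show what it does measure. Under Condition R and (2), it is necessary and sufficient for $f_n$ to achieve every admissible gauge. For example, take the uniform kernel on a ball and $h_n^d=n^{-1}\log(n+2)$. Both estimates are strongly consistent. Yet at almost every $x$ with $f(x)>0$, w.p.1, the $\psi$-variation is finite for $\bar f_n$ and infinite for $f_n$.

## 3. *A Note on Oscillation in $L_1$.*

In this section $V_\phi(T_n)$ is computed in the norm of $L_1(R^d)$.

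THEOREM 4. *Let $T_n$ be an integrable estimate with $\|T_n-g\|_1\to0$ in $P_g$-probability for every $g\in\mathcal S$.*

*(i) For every gauge $\phi$ there is a density $f$ on $Q$ for which $V_\phi(T_n)=\infty$ w.p.1.*

*(ii) Let $\phi(t)=t^p$ with $p\ge2$, and let $\omega\ge0$ be continuous and nondecreasing, with $\omega(t)=o((\log t)^{1/p})$ as $t\to\infty$. Then $f$ can be chosen with $\int f\omega(f)<\infty$.*

*(iii) If $\limsup_{t\to0}\phi(t)/t^2=\infty$, then $f$ can be chosen in $\mathcal C$.*

*Proof of Theorem 4.* Now let $G_s$ consist of the densities $f$ on $Q$ such that $P_f\{V_\phi(T_n:n\le N)>s\}>1-1/s$ for some $N$. By (7) it is open in the $L_1$ metric. In each case we show that all the $G_s$ are dense in a suitable complete space, and apply Baire's theorem.

Let $g\in\mathcal S$ and $0<\varepsilon<\min_Qg$. Suppose that a trigonometric martingale satisfies

$$F_j\ge-\varepsilon,\qquad E|F_j-F_{j-1}|>\delta\quad(1\le j\le m),\qquad m\phi(\delta)>s. \tag{18}$$

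Apply Lemma 4 with the $L_1$ loss, with $\eta<1/s$ small and $L$ large. Then $\|g_j-g_{j-1}\|_1>\delta+2\eta$ for all $j$. With $P_{g_m}$-probability greater than $1-\eta$, all the distances $\|T_{n_j}-T_{n_{j-1}}\|_1$ therefore exceed $\delta$. Hence $g_m\in G_s$.

(i) Take the Riesz products

$$F_j=\varepsilon\Big(\prod_{l\le j}(1+\cos2\pi\theta_l)-1\Big).$$

Here $E|F_j-F_{j-1}|=2\varepsilon/\pi$, so (18) holds with $\delta=\varepsilon/2$ and $m=\lceil(s+1)/\phi(\varepsilon/2)\rceil$. Since $g_m-g\ge-\varepsilon$ and $\int(g_m-g)=0$, we have $\|g_m-g\|_1\le2\varepsilon$. Thus $G_s$ is $L_1$-dense among all densities on $Q$.

(ii) Let $\mathcal S_\omega=\{g\in\mathcal S:\int g\omega(g)<\omega(1)+1\}$, which contains the uniform density. We work in its $L_1$ closure, where $\int f\omega(f)<\infty$ by Fatou's lemma. It is enough to check that for $g\in\mathcal S_\omega$, the density $g_m$ of part (i) is in $\mathcal S_\omega$ when $\varepsilon$ is small.

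Put $b=\max g$ and let $\varepsilon\to0$. By bounded convergence in measure, the integral of $g_m\omega(g_m)$ over $\{g_m\le2b\}$ tends to $\int g\omega(g)$. On the complement, $g_m\le2(g_m-g)$ and $g_m\le b+2^m$. The integral there is at most

$$4\varepsilon\,\omega(b+2^m)=\varepsilon\,o(m^{1/p})\to0.$$

(iii) Let $\delta\le\varepsilon/12$. Run a symmetric random walk with steps $\pm4\delta$ for $m=\lfloor\varepsilon^2/(128\delta^2)\rfloor$ steps, stopping it when its absolute value reaches $\varepsilon/2$. This martingale is bounded by $\varepsilon$. By Kolmogorov's inequality it is stopped with probability at most $1/2$, so each increment has mean absolute value at least $2\delta$. Choose $\delta$ with $m\phi(\delta)>s$. The approximation used for Theorem 1 gives (18) with $|F_j|\le\varepsilon$. Hence $G_s\cap\mathcal C$ is dense in $\mathcal C$. ∎

The recursive estimates show that parts (ii) and (iii) are sharp.

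THEOREM 5. *Assume Condition R, and let $K$ and $f$ have compact support. Let $p\ge2$ and $\int f(\log^+f)^{1/p}<\infty$. Then $V_p(\bar f_n)<\infty$ w.p.1 under (5), and $V_p(f_n)<\infty$ w.p.1 under (4).*

*Proof of Theorem 5.* We keep the notation of the proof of Theorem 2. After a translation and a change of scale, $f$ is supported in $Q$ and only radii at most $1$ occur in (11). By (10), (11) and Lemma 3, it suffices to prove that, in $L_1$,

$$V_p(A_rf:0<r\le1)<\infty\qquad\text{and}\qquad V_2(M_n)<\infty\ \text{ w.p.1.} \tag{19}$$

We begin with dyadic averages. Suppose that $u$ is supported in $Q$, $0\le u\le2^N$ and $\int u=\mu>0$. The numbers $J_k=\int D_ku\log D_ku$, $k\ge0$, lie between $\mu\log\mu$ and $\mu\log2^N$. For $k<l$, Pinsker's inequality gives

$$\|D_lu-D_ku\|_1^2\le2\mu\int D_lu\log\frac{D_lu}{D_ku}=2\mu(J_l-J_k).$$

Since also $\|D_lu-D_ku\|_1\le2\mu$,

$$V_p(D_ku:k\ge0)^{1/p}\le2\mu\big(\log(2^N/\mu)\big)^{1/p}.$$

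Apply this to $f1_{\{f\le1\}}$ and to the functions $f1_{\{2^{N-1}<f\le2^N\}}$, $N\ge1$, whose integrals we call $\mu_N$. The bound is at most $C\mu_NN^{1/p}$ if $\mu_N\ge2^{-N}$, and at most $C2^{-N/2}$ otherwise. These bounds are summable, and $V_p^{1/p}$ is a seminorm. Hence $V_p(D_kf:k\ge0)<\infty$.

Put $\Delta_0=D_0f$ and $\Delta_l=D_lf-D_{l-1}f$ for $l\ge1$. Then $f=\sum\Delta_l$ in $L_1$, and $\sum\|\Delta_l\|_1^p<\infty$. For $k\ge0$ and $r,r'\in I_k$,

$$\|(A_r-D_k)\Delta_l\|_1\le C2^{-|k-l|}\|\Delta_l\|_1,\qquad \|(A_r-A_{r'})\Delta_l\|_1\le C2^k|r-r'|\,\|\Delta_l\|_1. \tag{20}$$

The second bound comes from the $L_1$ distance between the two averaging kernels. For the first there are two cases. If $l>k$, then $D_k\Delta_l=0$ and $\Delta_l$ has mean zero on dyadic cubes of side $2^{-l+1}$; a shift within such a cube changes the kernel of $A_r$ by at most $C2^{k-l}$ in $L_1$. If $l\le k$, then $D_k\Delta_l=\Delta_l$ is constant on dyadic cubes of side $2^{-l}$, so a shift of length at most $r$ changes it by at most $C2^{l-k}\|\Delta_l\|_1$.

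Combining the two bounds in (20) yields

$$\|(A_r-A_{r'})\Delta_l\|_1^p\le C2^k|r-r'|\,2^{-(p-1)|k-l|}\|\Delta_l\|_1^p.$$

Consequently

$$\sup_{r\in I_k}\|A_rf-D_kf\|_1+V_p(A_rf:r\in I_k)^{1/p}\le C\sum_l2^{-|k-l|/2}\|\Delta_l\|_1.$$

By Young's inequality, the $p$-th powers of these quantities are summable in $k$. As in the argument following (13), $A_rf-D_{k(r)}f$ has finite $V_p$ on $(0,1]$. This proves the first half of (19).

For the second half put

$$\tau(m,n)=\sum_{m<i\le n}(c_i^2h_i^{-d}+i^{-3/2}).$$

By (9), $\tau(m,\infty)\le1$ for large $m$. For such $m$, and for the $O(\log m)$ integers $l\ge0$ with $2^{-l}\ge(m+1)^{-3/2}$, define

$$R_{m,l}=\sup\{\|M_n-M_m\|_1:\ n\ge m,\ \tau(m,n)\le2^{-l}\}.$$

All $M_n$ are supported in one bounded set, on which $\|\cdot\|_1\le C\|\cdot\|_2$. Also $E\|Y_i-EY_i\|_2^2\le Ch_i^{-d}$. Orthogonality and Doob's inequality give $ER_{m,l}\le C2^{-l/2}$.

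Changing $X_i$ changes $R_{m,l}$ by at most $2c_i\le2/i$, and over the indices involved, $\sum i^{-2}\le m^{-1/2}2^{-l}$. McDiarmid's inequality [16] states that a function of independent variables with coordinate differences bounded by $b_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum b_i^2)$. Applying it with $n$ bounded, and then removing the bound, we get

$$P\{R_{m,l}>(C+1)2^{-l/2}\}\le\exp(-\sqrt m/2).$$

By the Borel-Cantelli lemma, w.p.1 only finitely many of these events occur. For large $m$ and any $n>m$, choose $l$ with $2^{-l-1}<\tau(m,n)\le2^{-l}$ to obtain $\|M_n-M_m\|_1^2\le C\tau(m,n)$. Since $\tau$ is additive and bounded, $V_2(M_n)<\infty$. ∎

*Remark 3.* (Pointwise and integral oscillation compared). Glick's theorem carries convergence from points to $L_1$, but it has no counterpart for variation. One gauge serves all densities pointwise, and none does in $L_1$. On $\mathcal C$ the comparison is reversed, since $t^2$ can be achieved in $L_1$ but not pointwise. The class $L(\log L)^{1/2}$ that appears for $p=2$ is familiar from endpoint Littlewood-Paley theory [18].

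## APPENDIX

In Lemmas 1 and 2 we write $e_k=4^k\phi(2^{-k})$, $k\ge0$.

LEMMA 1. *If $\phi$ is admissible, there is a convex admissible gauge $\Phi$ such that $\phi\le8\Phi$ on $[0,1]$, $\Phi(t)\le Ct^2$ and $\Phi(2t)\le8\Phi(t)$. In particular $V_\Phi(a_n+b_n)\le4V_\Phi(a_n)+4V_\Phi(b_n)$, and a bounded sequence with finite $V_\Phi$ has finite $V_\phi$.*

*Proof.* By (6), $e_k\to0$. Let $\gamma(t)=t^3$ for $t\le1$ and $\gamma(t)=3t-2$ for $t\ge1$. This function is convex, and it satisfies $\gamma(2t)\le8\gamma(t)$ and $\gamma(t)\le3t^2\min(t,1/t)$. Put

$$\Phi(t)=\sup_{j\ge0}\phi(2^{-j})\gamma(2^jt).$$

Convexity and the two upper bounds follow at once. For $2^{-j-1}<t\le2^{-j}$ we have $\Phi(t)\ge\phi(2^{-j})/8\ge\phi(t)/8$. Finally, $4^k\Phi(2^{-k})\le3\max_je_j2^{-|j-k|}$. With $C$ as in (6), the boundedness of $e_j$ gives

$$\sum_k\exp\{-3C4^{-k}/\Phi(2^{-k})\}\le\sum_j\sum_k\exp\{-C2^{|j-k|}/e_j\}\le C'\sum_je^{-C/e_j}<\infty.\quad∎$$

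The next lemma is Taylor's argument [19], written for a general gauge. No novelty is claimed for it.

LEMMA 2. *Let $B$ be standard Brownian motion. If $\phi$ is admissible, then w.p.1 $B$ has finite $V_\phi$ on every interval $[0,\tau]$, and every real martingale bounded in $L_2$ has finite $V_\phi$ w.p.1. If $\phi$ is not admissible, then w.p.1 $B$ has infinite $V_\phi$ on every $[0,\tau]$, $\tau>0$.*

*Proof.* It is enough to consider a fixed $\tau$.

Let $\phi$ be admissible, and put $\delta_k=\phi(2^{-k})/\lambda$. Then

$$q_k:=P\Big\{\max_{t\le2\delta_k}|B(t)|\ge2^{-k-2}\Big\}\le2\exp\{-\lambda/(64e_k)\},$$

and we can choose $\lambda$ so that $\sum q_k\le1/2$.

Consider any partition of $[0,\tau]$. By uniform continuity, the increments larger than $1$ contribute an amount bounded independently of the partition. An increment of size in $(2^{-k-1},2^{-k}]$ over an interval longer than $\delta_k$ contributes at most $\lambda$ times the length of the interval. All such increments together contribute at most $\lambda\tau$.

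Every other increment of that size takes place inside a window $[l\delta_k,(l+2)\delta_k]$, where $l$ is an integer and $0\le l\le\tau/\delta_k$. In each window, starting from its left end, mark the successive times at which $B$ has moved by $2^{-k-2}$. The interval of such an increment has a mark in its interior. By the strong Markov property, a window has at least $r$ marks with probability at most $q_k^r$. The remaining contribution is thus bounded, for all partitions at once, by a random variable with mean at most

$$\sum_k\lambda\delta_k(\tau/\delta_k+1)\,2q_k<\infty.$$

By the Skorokhod representation [10, Theorem A.1], a centered square integrable martingale $(M_n)$ has the law of $(B(\tau_n))$ for nondecreasing random times with $E\tau_n=EM_n^2$. If it is bounded in $L_2$, then $\sup\tau_n<\infty$ w.p.1. The assertion about martingales follows.

Now suppose that $\phi$ is not admissible, and fix any $\lambda>0$. Let $\delta_k$ be the integer power of two with $\lambda\delta_k\le\phi(2^{-k})<2\lambda\delta_k$, and put $z_k=4^{-k}/\delta_k$. Since $z_k\le2\lambda/e_k$, we have $\sum e^{-z_k}=\infty$.

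Group the indices by the value of $\delta_k$. Each group is finite, and we retain its largest member. The series still diverges over the retained indices. This is clear if $z_k\le1$ for infinitely many of them. Otherwise, with finitely many exceptions, the group of a retained $k$ contributes at most $\sum_{l\ge0}e^{-4^lz_k}\le2e^{-z_k}$.

For fixed $s$ and retained $k$, the events

$$|B(s+2\delta_k)-B(s+\delta_k)|\ge2^{-k}$$

are independent and have probability at least $ce^{-z_k}$. By the Borel-Cantelli lemma and Fubini's theorem, w.p.1 infinitely many of them occur for almost every $s$. Vitali's covering theorem then gives finitely many disjoint intervals $[s,s+2\delta_k]\subset[0,\tau]$ of this kind, with total length at least $\tau/2$. Each contributes at least $\lambda\delta_k$ to the variation, which is therefore at least $\lambda\tau/4$. Let $\lambda\to\infty$ through the integers. ∎

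LEMMA 3. *Let $w_i>0$ and $W_n=\sum_{i\le n}w_i$, and let $\Phi$ be a convex gauge. In any normed space,*

$$V_\Phi\Big(W_n^{-1}\sum_{i\le n}w_ia_i\Big)\le V_\Phi(a_n).$$

*Proof.* The weighted mean equals $\int_0^1a_{i(n,u)}\,du$, where $i(n,u)=\min\{i\ge1:W_i\ge uW_n\}$. For each $u$ this index is nondecreasing in $n$. Apply Jensen's inequality to each increment and sum. ∎

The last lemma rests on the fact that a sample of fixed size cannot detect a sufficiently fine perturbation. That idea is well known from impossibility theorems for testing properties of densities [4], [8]. Here it is iterated along a martingale.

LEMMA 4. *Let $\rho_n(g)$ denote either $|T_n(U)-g(U)|$ or $\|T_n-g\|_1$, and suppose that $\rho_n(g)\to0$ in $P_g$-probability for every $g\in\mathcal S$. Fix $g\in\mathcal S$, a trigonometric martingale $F_0,\ldots,F_m$ with all $F_j>-\min_Qg$, and numbers $\eta>0$, $L>1$. Then there are integers $n_0<\cdots<n_m$ and $t_0=1$, $t_j\ge Lt_{j-1}$, such that the functions*

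$$g_j(x)=g(x)+F_j(t_1x^{(1)},\ldots,t_jx^{(1)})\,1_Q(x)$$

*belong to $\mathcal S$ and*

$$P_{g_m}\{\rho_{n_j}(g_j)<\eta\ \text{ for }0\le j\le m\}>1-\eta.$$

*Moreover, for any such choices, $(t_jU^{(1)}\bmod1)_{1\le j\le m}$ tends in distribution to the uniform law as $L\to\infty$.*

*Proof.* Let $H_j=\{\rho_{n_i}(g_i)<\eta\text{ for all }i\le j\}$. We arrange by induction that $P_{g_j}(H_j)>1-\eta$. For $j=0$, consistency at $g$ provides $n_0$.

Suppose that the choices have been made up to $j-1$. By the martingale identity, $g_j-g_{j-1}$ is a finite sum on $Q$ of terms $b_l(x^{(1)})\exp(2\pi\mathrm i\,lt_jx^{(1)})$ with $l\ne0$. The $b_l$ are trigonometric polynomials that do not depend on $t_j$. For large $t_j$ the integral of this sum is zero, so $g_j\in\mathcal S$.

As $t_j\to\infty$, $g_j$ stays bounded and, by the Riemann-Lebesgue lemma, tends to $g_{j-1}$ in the weak-star topology of $L_\infty(Q)$. Put $n=n_{j-1}$. Linear combinations of product functions are dense in $L_1(Q^{n+1})$, so the joint densities of $(U,X_1,\ldots,X_n)$ also converge weak-star. The event $H_{j-1}$ is a fixed Borel set in these variables. Hence

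$$P_{g_j}(H_{j-1})\to P_{g_{j-1}}(H_{j-1})>1-\eta.$$

Fix $t_j\ge Lt_{j-1}$ so large that $P_{g_j}(H_{j-1})>1-\eta$. Consistency at $g_j$ then provides $n_j>n_{j-1}$ with $P_{g_j}(H_j)>1-\eta$.

Finally, for each fixed nonzero integer vector $(l_1,\ldots,l_m)$ we have $\sum l_jt_j\ne0$ once $L$ is large. The corresponding Fourier coefficient of the law of $(t_jU^{(1)})_j$ then vanishes, which proves the last assertion. ∎
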